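# Gradient Noise Determines Reward Transfer Geometry: Minimax-Optimal Principal Angles from IRL Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The transferability of a reward learned by inverse reinforcement learning (IRL) is controlled by the principal angles between the potential shaping spaces of the source environments. A recent method estimates these angles by a truncated SVD of IRL gradients. Its guarantee requires the gradient signal to dominate the noise, contains a Jacobian distortion term, and does not improve with the number of gradients. We show that, for Monte Carlo gradients, the noise alone determines the angles. Using the learner's Jacobian and policy at a single reward parameter, any angle can be estimated to accuracy $\epsilon$ from
$$O\!\left(\frac{\beta\sqrt{SA}}{\nu(1-\gamma)^2\epsilon^2}\right)$$
gradients, even when the mean gradient is zero. Here $S$ and $A$ count states and actions, $\gamma$ is the discount factor, $\nu$ is the smallest initial-state probability, and $\beta$ bounds the ratio of action probabilities. The only additional error decays exponentially in the rollout horizon. For $S\ge4$, $A\ge3$ and $\gamma\ge1/2$, we prove a lower bound that matches up to a universal constant at every batch size. We also obtain a finite-sample test for transferability and consistent recovery along adaptive training runs with changing Jacobians.

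## 1 Introduction

IRL infers a reward from expert behavior (Ng & Russell, 2000), often in order to reuse it under new dynamics. A single entropy-regularized expert determines the reward only up to potential shaping (Ng et al., 1999; Cao et al., 2021). Two experts determine it up to a constant when their transition laws satisfy a rank condition (Rolland et al., 2022). Schlaginhaufen & Kamgarpour (2024) made this quantitative: their transfer bound is proportional to $\sin^{-2}(\theta_2/2)$, where $\theta_2$ is the second principal angle between the two shaping spaces. Later work gives fast rates for reward learning (Schlaginhaufen & Kamgarpour, 2026) and selects informative dynamics actively (Villin et al., 2026). These guarantees concern the learned reward rather than estimation of the angles.

The closest work is Anonymous (2027), which proposed estimating the angles from IRL gradients by Dimension-Calibrated Truncated SVD (DC-TSVD). Its main bound, recalled in (2) below, assumes that the noiseless gradients span all identifiable directions and dominate the noise in each of them. The bound has no rate in the sample size. That paper leaves open calibrated testing and parameter-dependent gradient spaces. We ask: *how many noisy gradients does it take to recover the true transfer geometry?*

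Our starting point is that Monte Carlo noise has two uncorrelated sources, the sampled actions and the sampled transitions. The action part is a known linear function of the gradient noise. Correlating it with the whole noise vector gives a matrix whose kernel is the shaping space. This remains true after averaging over a batch of any size. Our contributions are as follows.

- We estimate the angles with no gradient-coverage condition, no signal–perturbation separation and no Jacobian leakage term (Theorem 2). In the same setting, DC-TSVD can converge to $90^\circ$ when the true angle is zero (Proposition 2).
- We determine the minimax number of gradients at a fixed parameter up to a universal constant (Theorems 2 and 3). The main tool is an estimator of principal angles that needs only a second-moment bound (Theorem 1).
- We give a level-controlled test for the second angle (Corollary 1) and a root-$n$ guarantee for adaptively chosen parameters and nonlinear reward models (Theorem 4).

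Several ingredients come from earlier work. The identity in Proposition 1 is the normal equation of Direct Advantage Estimation (Pan et al., 2022), applied to gradient differences. Villin et al. (2026) describe the identifiable space through second moments of advantages computed by policy evaluation. Bernstein & Sheldon (2016) recover Markov chains from second moments of time-resolved aggregate counts. Products of independent replicates are a standard debiasing device (Bickel & Ritov, 1988; Duchi et al., 2022), and bisection by inertia counts is classical (Parlett, 1998). Tests for equality of two subspaces in other models appear in Silin & Fan (2020) and Brahma et al. (2026). Our lower bound combines the mixture method (Ingster & Suslina, 2003) with a second-moment calculation of the kind used for broken samples (Bai & Hsing, 2005; Jiao et al., 2025).

## 2 Problem Formulation and Gradient Observations

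**Shaping spaces.** Let $S,A\ge2$ and $\gamma\in(0,1)$, and put
$$D=SA,\qquad m=D-S,\qquad L=(1-\gamma)^{-1}.$$
We view a transition law $P$ as a $D\times S$ matrix and define $E\in\mathbb R^{D\times S}$ by $(Ev)(s,a)=v(s)$. The shaping space $\mathcal U_P=\operatorname{im}(E-\gamma P)$ has dimension $S$. Our targets are the principal angles $0=\theta_1\le\dots\le\theta_S$ between $\mathcal U_{P^0}$ and $\mathcal U_{P^1}$. Unmarked norms are Euclidean or spectral, and $C$ denotes a universal constant.

**Monte Carlo gradients.** A rollout $z_t=(s_t,a_t)$ starts from $\nu_0$, follows the learner's policy $\pi$, and has horizon $H\in\{1,2,\dots,\infty\}$. Write $X=\sum_{t<H}\gamma^te_{z_t}$. A gradient with batch size $M$ is
$$g=J^\top\Big(\frac{1-\gamma}{M}\sum_{l=1}^M X_l-\hat\mu^{\mathsf E}\Big).\tag{1}$$
Here the $X_l$ are independent copies of $X$, $J\in\mathbb R^{D\times d}$ is the reward Jacobian, and $\hat\mu^{\mathsf E}$ is a fixed expert occupancy estimate of total mass $1-\gamma^H$. This is the occupancy-difference gradient used in Section 4 of Anonymous (2027).

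Until Section 6, we observe $n$ independent gradients per environment at a fixed reward parameter. The estimator knows $J$ and $\pi$, which the learner used to compute the gradients, and these may differ between the environments. It does not see the rollouts.

**Assumption 1 (Representation up to constants).** $\operatorname{im}J+\mathbb R\mathbf 1=\mathbb R^D$.

The representation assumption of Anonymous (2027) is equivalent to $\ker J^\top\subseteq\mathcal U_{P^0}\cap\mathcal U_{P^1}$. It implies ours whenever $\theta_2>0$. If theirs holds and ours fails, then $\theta_2=0$ follows without any data.

**Assumption 2 (Full support).** In each environment, $\min_s\nu_0(s)\ge\nu>0$ and $\pi_{\max}/\pi_{\min}\le\beta$, where the extrema range over all state–action pairs. The bounds $\nu$ and $\beta$ are known.

Every entropy-regularized optimal policy has finite $\beta$. We impose no condition on the transition laws.

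**The previous guarantee.** DC-TSVD keeps the top $m$ left singular vectors of each gradient matrix $G_k=G_k^\star+\mathcal E_k$, where $G_k^\star$ is noiseless. It reports the $S$ smallest cosines $\hat\rho_1\ge\dots\ge\hat\rho_S$ between the resulting spaces. Theorem 4 and equation (15) of Anonymous (2027) give
$$|\hat\rho_j-\cos\theta_j|\le\sqrt2(\xi_0+\xi_1)+2\xi_0\xi_1+\mathrm{leak}_0+\mathrm{leak}_1,\qquad \xi_k=\frac{\|\mathcal E_k\|}{\sigma_m(G_k^\star)-\|\mathcal E_k\|},\tag{2}$$
provided the denominators are positive. The leakage terms measure distortion by $J$ and do not depend on $n$. For i.i.d. noisy columns, both $\|\mathcal E_k\|$ and $\sigma_m(G_k^\star)$ grow like $\sqrt n$, so $\xi_k$ does not vanish either. Our bounds are on angles and hence also bound cosines.

## 3 Observable Noise Geometry

This section expresses the shaping space through the covariance of the gradient noise. All proofs are in the appendix.

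By Assumption 1, $J^\top$ is injective on $\mathbf 1^\perp$. The vector in parentheses in (1) lies in $\mathbf 1^\perp$, so it is the unique $y\perp\mathbf 1$ with $J^\top y=g$. Define $\Pi\in\mathbb R^{S\times D}$ by $(\Pi r)(s)=\sum_a\pi(a|s)r(s,a)$. From two independent gradients we compute
$$\Delta=L\sqrt{M/2}\,(y-y')=\frac1{\sqrt{2M}}\sum_{l=1}^M(X_l-X_l'),\qquad Z=(I-\Pi^\top E^\top)\Delta.\tag{3}$$
We call $Z$ the *action residual*.

Let $p_t$ be the law of $s_t$, and set
$$\omega=\sum_{t<H}\gamma^{2t}p_t,\qquad \phi=\sum_{t<H}\gamma^tp_t,\qquad \Omega=\operatorname{diag}\big(\omega(s)\pi(a|s)\big).$$
Then $\omega\ge\nu_0$ entrywise, and both $\omega$ and $\phi$ have total mass at most $L$.

With $B=E-\gamma P$, the value function of a reward $r$ is $(\Pi B)^{-1}\Pi r$. Its advantage function is therefore $\mathrm{Adv}\,r$, where $\mathrm{Adv}=I-B(\Pi B)^{-1}\Pi$. Since $\Pi E=I$,
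$$\ker\mathrm{Adv}=\mathcal U_P,\qquad r-\mathrm{Adv}\,r\in\mathcal U_P,\qquad E-\mathrm{Adv}\,E=B(\Pi B)^{-1}.\tag{4}$$

**Proposition 1 (The noise determines the shaping space).** *Let $\Gamma=\mathbb E[Z\Delta^\top]$ and $\pi_s=\pi(\cdot|s)$. For every $M$, the matrix $\mathbb E[ZZ^\top]$ is block diagonal with blocks $\omega(s)(\operatorname{diag}\pi_s-\pi_s\pi_s^\top)$. In particular, $\mathbb E[ZZ^\top]\preceq\Omega$. For every $r\in\mathbb R^D$,*
$$\big|(\Gamma r-\Omega\,\mathrm{Adv}\,r)(s,a)\big|\le2L\gamma^H\phi(s)\pi(a|s)\|r\|_\infty.\tag{5}$$
*Consequently, when $H=\infty$,*
$$\mathcal U_P=\ker\Gamma=\operatorname{im}(E-\Omega^{-1}\Gamma E).$$

## 4 Failure of Spectral Truncation under Monte Carlo Noise

Undoing a known Jacobian is elementary, but it does not make spectral truncation consistent. The leading directions of the noise can be shaping directions.

**Proposition 2 (Maximal error of DC-TSVD).** *For every $\gamma\in(0,1)$, $H\ge2$ and $M\ge1$, there is an instance with $S=A=2$, $J=I$, and uniform $\pi$ and $\nu_0$, in which $\theta_2=0$ but the DC-TSVD estimate of $\theta_2$ converges almost surely to $90^\circ$.*

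The mean gradient in this instance is zero, as it is at a stationary point of training, so (2) does not apply. Proposition 1 still applies.

## 5 Minimax-Optimal Recovery of Transfer Geometry

Our estimator has two stages. The first turns gradient pairs into noisy bases of the shaping spaces. The second estimates angles from those bases.

### 5.1 Noisy Bases from Gradient Pairs

Pair the gradients in each environment to obtain independent copies of $\Delta$. Use half of the copies to estimate each $\omega(s)$ by a median of means of
$$\|Z(s,\cdot)\|^2/(1-\|\pi_s\|^2).$$
Raise any estimate below $\nu$ to $\nu$, and define $\hat\Omega$ from $\hat\omega$ as $\Omega$ is defined from $\omega$. Each remaining copy gives a matrix
$$\hat F=\sqrt{\pi_{\max}}\,\big(E-\hat\Omega^{-1}Z\Delta^\top E\big)\in\mathbb R^{D\times S}.\tag{6}$$

### 5.2 Counting Angles below a Threshold

Suppose that we have i.i.d. pairs $(\hat F_0,\hat F_1)$ of $D\times S$ matrices with means $(F_0,F_1)$, and that for a known $v\ge1$,
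$$F_k^\top F_k\succeq I,\qquad \mathbb E(\hat F_k-F_k)(\hat F_k-F_k)^\top\preceq vI,\qquad k\in\{0,1\}.\tag{7}$$
Averaging the matrices and applying a subspace perturbation bound gives accuracy $\epsilon$ from $O(vD/\epsilon^2)$ samples. We reduce $D$ to $\sqrt D$. To do so, we average in all but the $\sqrt D$ noisiest directions and treat those through a debiased Schur complement.

Write $\hat{\mathbf F}=\operatorname{diag}(\hat F_0,\hat F_1)$. Let $\mathsf P_\pm$ be the orthogonal projectors of $\mathbb R^{2D}$ onto $\{(u,\pm u)\}$, and put $R_\tau=\tau^{-1}\mathsf P_+-\tau\mathsf P_-$. Let $\operatorname{neg}(\cdot)$ count strictly negative eigenvalues, and let $\operatorname{sym}W=(W+W^\top)/2$. The following procedure approximately counts the angles with $\tan(\theta/2)<\tau$.

**Algorithm 1: $\mathrm{Count}(\tau,t)$, for $0<t\le\tau\le1$.**

1. Set $\eta=t/32$ and $b=\lceil40v\sqrt D/\eta^2\rceil$. Draw three fresh groups of $b$ samples, with means $\bar{\mathbf F}_1,\bar{\mathbf F}_2,\bar{\mathbf F}_3$.
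2. From the first group, form $\Psi=b^{-2}\sum_i(\hat{\mathbf F}_i-\bar{\mathbf F}_1)^\top(\hat{\mathbf F}_i-\bar{\mathbf F}_1)$. Let $V$ contain its top $\min\{2S,\lceil\sqrt D\rceil\}$ orthonormal eigenvectors, and let $V_\perp$ contain the others, if any.
3. Form
$$\begin{pmatrix}R_\tau&\bar{\mathbf F}_1V_\perp\\ V_\perp^\top\bar{\mathbf F}_1^\top&0\end{pmatrix}$$
and replace each eigenvalue in $(-\eta,\eta)$ by $\eta$. Call the result $\mathcal K$.
4. With $\mathcal B_i=\begin{pmatrix}\bar{\mathbf F}_iV\\0\end{pmatrix}$ for $i=2,3$, return
$$\operatorname{neg}(\mathcal K)+\operatorname{neg}\big(-\operatorname{sym}(\mathcal B_2^\top\mathcal K^{-1}\mathcal B_3)\big)-D.$$

Bisection in $\tau$, specified in Appendix C.3, then locates any chosen angle.

**Theorem 1 (Principal angles from second moments).** *Assume (7) and $2S\le D$. Let $\epsilon,\delta\in(0,1/2]$ and $j\le S$. Bisection with Algorithm 1 uses at most $Cv\sqrt D\,\epsilon^{-2}\log(1/\delta)$ samples. With probability at least $1-\delta$, it estimates the $j$-th principal angle between $\operatorname{im}F_0$ and $\operatorname{im}F_1$ to within $\epsilon$.*

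No gap between the angles is needed, and the noise covariance is unknown.

### 5.3 Upper and Lower Bounds

Define the horizon error $b_H=16\sqrt\beta\,L^2\gamma^H/\nu$. It is at most $\epsilon$ once $H\ge L\log\big(16\sqrt\beta L^2/(\nu\epsilon)\big)$.

**Theorem 2 (Recovery from gradient noise).** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/2]$. For all $P^0,P^1$, every batch size $M\ge1$ and every $j\le S$, if*
$$n\ge C\,\frac{\beta\sqrt{SA}}{\nu(1-\gamma)^2\epsilon^2}\log\frac1\delta,\tag{8}$$
*then the two-stage estimator satisfies*
$$|\hat\theta_j-\theta_j|\le\epsilon+b_H$$
*with probability at least $1-\delta$. Replacing $\delta$ by $\delta/S$ in (8) gives this bound for all $j$ simultaneously.*

Neither the strength of the gradient signal nor the conditioning of $J$ appears. With the other parameters fixed, (8) grows like $\sqrt A$, whereas (2) needs at least $m=S(A-1)$ gradients. For large $A$, the angles can thus be estimated from fewer gradients than it takes to span the gradient space.

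The theorem immediately yields the calibrated test requested in Appendix I of Anonymous (2027).

**Corollary 1 (A test for transferability).** *Under the conditions of Theorem 2, reject the hypothesis $\theta_2\le t_0$ when $\hat\theta_2>t_0+\epsilon+b_H$. This test has level at most $\delta$. Its power is at least $1-\delta$ whenever $\theta_2>t_0+2(\epsilon+b_H)$.*

The next result shows that (8) is optimal at constant confidence.

**Theorem 3 (Lower bound at every batch size).** *Let $S\ge4$, $A\ge3$, $\gamma\in[1/2,1)$, $\nu\in(0,1/S]$, $\beta\ge1$ and $\epsilon\in(0,1/5]$. Let $M$ and $H$ be arbitrary. There is a family of instances satisfying Assumptions 1 and 2, with common $J,\pi,\nu_0,P^1$ and expert occupancies, such that each has $\theta_2\in\{0,\epsilon\}$ and the following holds. If*
$$n\le\frac1{2000}\cdot\frac{\beta\sqrt{SA}}{\nu(1-\gamma)^2\epsilon^2},$$
*then every test between $\theta_2=0$ and $\theta_2=\epsilon$ errs with probability greater than $1/3$ on some instance. Hence no estimator has error below $\epsilon/2$ with probability at least $2/3$ on all of them. Moreover, $\pi$ is entropy-regularized optimal for the same reward in every instance.*

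In this parameter range, and for long enough rollouts, the minimax number of gradients at a fixed reward parameter is therefore
$$\Theta\!\left(\frac{\beta\sqrt{SA}}{\nu(1-\gamma)^2\epsilon^2}\right),$$
uniformly in the batch size.

## 6 Recovery along a Training Run

We now allow the reward parameter to change. In each environment, the Jacobian $J_i$ and policy $\pi_i$ at step $i\le n$ may depend arbitrarily on the past. Each $J_i$ satisfies Assumption 1. At each step we observe four conditionally independent gradients of the form (1), as obtained by splitting a batch of $4M$ rollouts.

Let $y_{i,1},\dots,y_{i,4}\in\mathbf 1^\perp$ solve $J_i^\top y=g$ for these gradients. Use (3), with policy $\pi_i$, to form $(\Delta_i,Z_i)$ from the first two and $(\Delta_i',Z_i')$ from the last two. For vector sequences, write $\widehat{\operatorname{cov}}(a,b)=\frac1n\sum_i(a_i-\bar a)(b_i-\bar b)^\top$. Define
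$$\hat T=\frac1{nL^3}\sum_{i=1}^n\langle Z_i,Z_i'\rangle\,\Delta_i\Delta_i'^\top+\sqrt M\;\widehat{\operatorname{cov}}(y_{\cdot,1},y_{\cdot,3}).\tag{9}$$
Estimate the shaping space by the right singular vectors of $\hat T$ for its $S$ smallest singular values. Let $\hat\theta_j$ be the angles between the two estimated spaces.

In environment $k$, let $\mu_i$ be the normalized infinite-horizon occupancy of $\pi_i$. Let $\lambda_k\ge0$ be the $m$-th largest eigenvalue of $\widehat{\operatorname{cov}}(\mu,\mu)$, and put $\alpha_k=\min_{i,s,a}\nu_0(s)\pi_i(a|s)$. Both quantities may be random.

**Theorem 4 (Adaptive parameters and changing Jacobians).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_j|\hat\theta_j-\theta_j|\le\sum_{k=0}^1\frac{40(n\delta)^{-1/2}+(32L+8\sqrt M)\gamma^H}{\alpha_k^2L^{-3}+\sqrt M\,\lambda_k}.$$

The quantity $\lambda_k$ measures gradient coverage. If $\lambda_0,\lambda_1\ge\lambda>0$, the statistical error is $O\big(1/(\lambda\sqrt{nM\delta})\big)$, whereas (2) does not tend to zero with $n$. If coverage fails, the first term of (9) still gives a root-$n$ rate as long as the $\alpha_k$ stay bounded below.

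# Appendix

## A Preliminaries

We use three standard facts.

**Inertia** (Haynsworth, 1968). For symmetric $\mathcal C$ and invertible symmetric $\mathcal K$,
$$\operatorname{neg}\begin{pmatrix}\mathcal K&\mathcal B\\\mathcal B^\top&\mathcal C\end{pmatrix}=\operatorname{neg}(\mathcal K)+\operatorname{neg}(\mathcal C-\mathcal B^\top\mathcal K^{-1}\mathcal B).\tag{10}$$

**Perturbation of angles** (Qiu et al., 2005). For subspaces of equal dimension,
$$|\theta_j(\mathcal V_0,\mathcal V_1)-\theta_j(\mathcal V_0',\mathcal V_1')|\le\sum_{k=0}^1\theta_{\max}(\mathcal V_k,\mathcal V_k')\le2\sum_{k=0}^1\sin\theta_{\max}(\mathcal V_k,\mathcal V_k').\tag{11}$$
Here $\sin\theta_{\max}(\mathcal V,\mathcal V')$ is the largest distance from a unit vector of either space to the other space.

**Medians.** Suppose independent variables each lie in a given interval with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$ of them lies in that interval with probability at least $1-\delta$.

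The following lemma makes our estimates uniform in $M$.

**Lemma 1.** *For every matrix $W$ with $D$ columns, and $Y\in\{\Delta,E^\top\Delta\}$,*
$$\mathbb E\big[\|W\Delta\|^2\|Y\|^2\big]\le3L^2\,\mathbb E\|W\Delta\|^2,\qquad \mathbb E\big[\|W\Delta\|^2\|Z\|^2\big]\le12L^2\,\mathbb E\|W\Delta\|^2.$$

*Proof.* Write $\Delta=M^{-1/2}\sum_ld_l$, where the $d_l=(X_l-X_l')/\sqrt2$ are i.i.d. and centered. Let $a=Wd_1$ and $a'=W'd_1$, and suppose $\|a'\|\le\kappa$ almost surely. Expanding the sums gives
$$\mathbb E\big[\|W\Delta\|^2\|W'\Delta\|^2\big]=\frac{\mathbb E[\|a\|^2\|a'\|^2]}{M}+\frac{M-1}{M}\Big(\mathbb E\|a\|^2\,\mathbb E\|a'\|^2+2\|\mathbb E\,aa'^\top\|_F^2\Big)\le3\kappa^2\,\mathbb E\|a\|^2,$$
and $\mathbb E\|a\|^2=\mathbb E\|W\Delta\|^2$.

Two nonnegative vectors of mass at most $L$ are at distance at most $\sqrt2L$. Thus $\kappa=L$ works for $W'=I$ and $W'=E^\top$. For $W'=I-\Pi^\top E^\top$, the vector $\sqrt2a'$ is a difference of nonnegative vectors of mass at most $2L$, so $\kappa=2L$ works. ∎

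## B Proofs of Results in Sections 3 and 4

### B.1 Proof of Proposition 1

By (3), $\mathbb E\Delta\Delta^\top=\operatorname{Cov}(X)$. Write
$$\zeta=(I-\Pi^\top E^\top)X=\sum_{t<H}\gamma^t\zeta_t,\qquad \zeta_t=e_{z_t}-\Pi^\top e_{s_t}.$$
Each $\zeta_t$ has mean zero given $(z_0,\dots,z_{t-1},s_t)$. Hence
$$\mathbb EZZ^\top=\sum_{t<H}\gamma^{2t}\,\mathbb E\zeta_t\zeta_t^\top,\qquad \Gamma=\mathbb E\zeta X^\top.$$
The first identity gives the stated blocks.

Let $Q_h$ be the $h$-step discounted action-value function of $r$ under $\pi$. In $\mathbb E[\zeta_t\langle X,r\rangle]$, rewards before time $t$ contribute zero. The Markov property therefore gives $\Gamma r=\sum_{t<H}\gamma^{2t}\,\mathbb E[\zeta_tQ_{H-t}(z_t)]$, that is,
$$(\Gamma r)(s,a)=\sum_{t<H}\gamma^{2t}p_t(s)\pi(a|s)\big[Q_{H-t}(s,a)-(\Pi Q_{H-t})(s)\big].$$
Since $\|Q_h-Q_\infty\|_\infty\le L\gamma^h\|r\|_\infty$, the bracket differs from $(\mathrm{Adv}\,r)(s,a)$ by at most $2L\gamma^{H-t}\|r\|_\infty$. Summing over $t$ proves (5). The final claim follows from (4). ∎

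### B.2 Proof of Proposition 2

Let $P^0$ keep the state fixed and let $P^1$ swap the two states, whatever the action. Both shaping spaces equal $\operatorname{im}E$, so $\theta_2=0$. Take $\hat\mu^{\mathsf E}=(1-\gamma)\mathbb EX$. Then $G_kG_k^\top/n$ converges almost surely to a positive multiple of $\operatorname{Cov}(X)$.

Actions are independent of the state sequence. Hence this covariance is diagonal in the orthonormal basis
$$\mathbf 1/2,\qquad f_s=(e_{(s,1)}-e_{(s,2)})/\sqrt2\quad(s=1,2),\qquad f=E(e_1-e_2)/2.$$
The eigenvalue of $\mathbf 1$ is zero, and that of each $f_s$ is $\frac14\sum_{t<H}\gamma^{2t}$. The eigenvalue of $f$ is $\frac14(\sum_{t<H}\gamma^t)^2$ under $P^0$ and $\frac14(\sum_{t<H}(-\gamma)^t)^2$ under $P^1$. For $H\ge2$,
$$\Big(\sum_{t<H}(-\gamma)^t\Big)^2<\sum_{t<H}\gamma^{2t}<\Big(\sum_{t<H}\gamma^t\Big)^2.$$
Thus the leading singular vector of $G_0$ converges to $f$ up to sign, while the leading plane of $G_1$ converges to $\operatorname{span}(f_1,f_2)\perp f$. Since $m=2$, the smaller cosine reported by DC-TSVD tends to zero. ∎

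## C Proof of Theorem 1

In this section, $\theta_j$ denotes the angles between $\operatorname{im}F_0$ and $\operatorname{im}F_1$, and $\mathbf F=\operatorname{diag}(F_0,F_1)$. For $j\le S$, put $\tau_j=\tan(\theta_j/2)$ and $\tau_{2S+1-j}=\cot(\theta_j/2)$, allowing the value $\infty$. This sequence is nondecreasing. Define
$$c(x)=\#\{j\le2S:\tau_j<x\},\qquad \mathcal M_\tau=\begin{pmatrix}R_\tau&\mathbf F\\\mathbf F^\top&0\end{pmatrix}.$$
We show that every symmetric matrix near $\mathcal M_\tau$ counts the angles approximately. We then show that Algorithm 1 computes the exact inertia of such a matrix.

### C.1 Stability of the Count

**Lemma 2.** *Let $0<8e\le\tau\le1$. If $\mathcal M'$ is symmetric and $\|\mathcal M'-\mathcal M_\tau\|\le e$, then*
$$c(\tau-3e)\le\operatorname{neg}(\mathcal M')-D\le c(\tau+3e).$$

*Proof.* Let $(u_j,w_j)$ be the pairs of principal vectors. The $2S$ vectors $(u_j,\pm w_j)$ form a basis of $\operatorname{im}\mathbf F$. For $a,a'>0$, the form $a\mathsf P_--a'\mathsf P_+$ is diagonal in this basis, with entries $a(1\mp\cos\theta_j)-a'(1\pm\cos\theta_j)$. Consequently,
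$$\operatorname{neg}\big(\mathbf F^\top(a\mathsf P_--a'\mathsf P_+)\mathbf F\big)=c\big(\sqrt{a'/a}\big).\tag{12}$$

We have $\mathcal M_\tau-eI\preceq\mathcal M'\preceq\mathcal M_\tau+eI$. Both matrices $R_\tau\pm eI$ are invertible and have exactly $D$ negative eigenvalues. By (10), it suffices to study the Schur complements
$$\mathcal S_\pm=\pm eI-\mathbf F^\top(R_\tau\pm eI)^{-1}\mathbf F.$$

Since $I\preceq\mathbf F^\top\mathbf F$, the matrix $\mathcal S_+$ is bounded above by the matrix in (12) with
$$a=\frac1{\tau-e}+e,\qquad a'=\frac{\tau}{1+e\tau}-e.$$
The inequality $x/(1+ex)\ge x-e$ on $[0,1]$ shows that both $1/a$ and $a'$ are at least $\tau-2e$. Hence $\operatorname{neg}(\mathcal S_+)\ge c(\tau-2e)$.

Similarly, $\mathcal S_-$ is bounded below by the matrix in (12) with
$$a=\frac1{\tau+e}-e>0,\qquad a'=\frac{\tau}{1-e\tau}+e.$$
For $e\le1/8$ and $0\le x\le9/8$, we have $x/(1-ex)\le x+2e$. Thus both $1/a$ and $a'$ are at most $\tau+3e$, and $\operatorname{neg}(\mathcal S_-)\le c(\tau+3e)$. ∎

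### C.2 Accuracy of Algorithm 1

**Lemma 3.** *With probability at least $3/4$,*
$$c(\tau-t)\le\mathrm{Count}(\tau,t)\le c(\tau+t).$$

*Proof.* Put $\bar v=v/b$ and $\rho=\bar v\sqrt D/\eta^2\le1/40$.

*Step 1: directions treated by averaging.* In the first group, let $W_i=\hat{\mathbf F}_i-\mathbf F$, $N_1=b^{-1}\sum_iW_i$ and $O=b^{-2}\sum_{i\ne l}W_i^\top W_l$. Expanding $\Psi$ gives
$$(1-1/b)\,N_1^\top N_1=O+\Psi.$$
By (7), $\Sigma=\mathbb EW_iW_i^\top\preceq vI_{2D}$. For $i\ne l$, it follows that $\mathbb E\|W_i^\top W_l\|_F^2=\operatorname{tr}\Sigma^2\le2Dv^2$. Terms of $O$ belonging to distinct unordered pairs are orthogonal in mean square. Therefore
$$\mathbb E\|O\|_F^2\le b^{-4}\binom b2\cdot4\cdot2Dv^2\le4D\bar v^2.$$
The choice of $V$ ensures $\|V_\perp^\top\Psi V_\perp\|\le\operatorname{tr}\Psi/\sqrt D$, and $\mathbb E\operatorname{tr}\Psi\le2D\bar v$. Since $b\ge2$,
$$\mathbb E\|N_1V_\perp\|^2\le2\,\mathbb E\big[\|O\|_F+\operatorname{tr}\Psi/\sqrt D\big]\le8\sqrt D\,\bar v.\tag{13}$$
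This argument does not require $V_\perp$ to be independent of $N_1$.

*Step 2: the remaining directions.* Condition on the first group, which fixes $V$ and $\mathcal K$. Note that $\|\mathcal K^{-1}\|\le1/\eta$ and that $\mathcal K$ has order at most $2D+2S\le3D$. Let
$$\mathcal B=\begin{pmatrix}\mathbf FV\\0\end{pmatrix},\qquad N_i=\mathcal B_i-\mathcal B\quad(i=2,3).$$
These errors are independent and centered, with $\mathbb EN_iN_i^\top\preceq\bar vI$.

Let $Q$ be the orthogonal projector onto $\operatorname{im}(\mathcal K^{-1}\mathcal B)$. Its rank is at most $2\sqrt D$. With $\bar N=Q(N_2+N_3)/2$, we obtain
$$\mathbb E\|\bar N\|_F^2\le\sqrt D\,\bar v,\qquad \mathbb E\|N_2^\top\mathcal K^{-1}N_3\|_F^2\le\bar v^2\|\mathcal K^{-1}\|_F^2\le3D\bar v^2/\eta^2.\tag{14}$$
By (13), (14) and Markov's inequality, the event
$$\|N_1V_\perp\|\le\eta,\qquad\|\bar N\|\le\eta,\qquad\|N_2^\top\mathcal K^{-1}N_3\|\le\eta\tag{15}$$
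fails with probability at most $9\rho+3\rho^2<1/4$.

*Step 3: an exact inertia.* Put
$$\mathcal C=\bar N^\top\mathcal K^{-1}\bar N-\operatorname{sym}(N_2^\top\mathcal K^{-1}N_3).$$
Since $\mathcal B^\top\mathcal K^{-1}Q=\mathcal B^\top\mathcal K^{-1}$, expansion gives
$$-\operatorname{sym}(\mathcal B_2^\top\mathcal K^{-1}\mathcal B_3)=\mathcal C-(\mathcal B+\bar N)^\top\mathcal K^{-1}(\mathcal B+\bar N).$$
By (10), the algorithm therefore returns $\operatorname{neg}(\mathcal M')-D$, where
$$\mathcal M'=\begin{pmatrix}\mathcal K&\mathcal B+\bar N\\(\mathcal B+\bar N)^\top&\mathcal C\end{pmatrix}.$$

Conjugating $\mathcal M_\tau$ by the orthogonal matrix $\operatorname{diag}(I,[V_\perp,V])$ gives $\begin{pmatrix}\mathcal K_0&\mathcal B\\\mathcal B^\top&0\end{pmatrix}$. Here $\mathcal K_0$ is the matrix displayed in step 3 of the algorithm, with $\mathbf F$ in place of $\bar{\mathbf F}_1$.

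On the event (15), we have $\|\mathcal K-\mathcal K_0\|\le3\eta$, $\|\mathcal C\|\le2\eta$ and $\|\bar N\|\le\eta$. The two block matrices thus differ by at most $\max\{3\eta,2\eta\}+\eta=t/8$. Lemma 2 with $e=t/8$ completes the proof. ∎

### C.3 Bisection

Start with the interval $[0,1]$, which contains $\tau_j$. Let $l_*$ be the least integer with $(3/4)^{l_*}\le\epsilon$. At stage $l=0,\dots,l_*-1$, the interval has width $w_l=(3/4)^l$. Let $\tau$ be its midpoint and let $t=w_l/4\le\tau$.

Take the median $\hat c$ of $\lceil8\log(2^{l_*-l}/\delta)\rceil$ independent calls to $\mathrm{Count}(\tau,t)$. If $\hat c\ge j$, move the right endpoint to $\tau+t$. Otherwise, move the left endpoint to $\tau-t$.

By Lemma 3, $c(\tau-t)\le\hat c\le c(\tau+t)$ except with conditional probability $\delta2^{l-l_*}$. When these inequalities hold, the update retains $\tau_j$. With probability at least $1-\delta$, the final midpoint $\hat\tau$ is therefore within $\epsilon/2$ of $\tau_j$, and $2\arctan\hat\tau$ is within $\epsilon$ of $\theta_j$.

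Since $w_{l_*-i}\ge\epsilon(4/3)^{i-1}$, the number of samples is at most
$$C\frac{v\sqrt D}{\epsilon^2}\sum_{i\ge1}(9/16)^{i-1}\log(2^i/\delta)\le C'\frac{v\sqrt D}{\epsilon^2}\log\frac1\delta.\qquad∎$$

## D Proof of Theorem 2

We treat one environment at a time and omit its index.

*Step 1: the normalizer.* Put
$$c_s=1-\|\pi_s\|^2=\sum_a\pi(a|s)\big(1-\pi(a|s)\big)\ge(A-1)\pi_{\min}\ge A\pi_{\min}/2.$$
By Proposition 1 and Lemma 1, the variable $\|Z(s,\cdot)\|^2/c_s$ has mean $\omega(s)$ and second moment at most $12L^2\omega(s)/c_s$.

Let $\eta=\epsilon/(32\sqrt{A\pi_{\max}})$. By Chebyshev's inequality, a mean of
$$\Big\lceil\frac{48L^2}{\nu c_s\eta^2}\Big\rceil\le\frac{C\beta L^2}{\nu\epsilon^2}$$
copies has relative error at most $\eta$ with probability at least $3/4$. Take the median of $\lceil8\log(4S/\delta)\rceil$ such means, reusing the same copies for all states. Raising an estimate to $\nu$ cannot increase its error.

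With probability at least $1-\delta/2$, every $\hat\omega(s)$ in both environments has relative error at most $\eta$. The cost fits within (8), because $\log(4S/\delta)\le C\sqrt D\log(1/\delta)$. Condition on such values of $\hat\omega$. Then $\Lambda=\hat\Omega^{-1}\Omega$ satisfies $\|\Lambda-I\|\le2\eta$ and $\|\Lambda\|\le2$.

*Step 2: condition (7).* The matrices (6) are conditionally i.i.d. with mean
$$F=\sqrt{\pi_{\max}}\,(E-\Lambda\Omega^{-1}\Gamma E).$$
Since $E^\top Z=0$, we have $\Pi\hat\Omega^{-1}Z=0$, and hence $\Pi F=\sqrt{\pi_{\max}}I$. Also, $\|\Pi\|^2=\max_s\|\pi_s\|^2\le\pi_{\max}$. Together these give $F^\top F\succeq I$.

For $u\in\mathbb R^D$, Lemma 1 and Proposition 1 yield
$$\begin{aligned}\mathbb E\|(\hat F-F)^\top u\|^2&\le\pi_{\max}\,\mathbb E\big[\langle\hat\Omega^{-1}u,Z\rangle^2\|E^\top\Delta\|^2\big]\\&\le3L^2\pi_{\max}\,u^\top\Lambda^2\Omega^{-1}u\le\frac{12\beta L^2}{\nu}\|u\|^2.\end{aligned}$$
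Thus (7) holds with $v=12\beta L^2/\nu$. By Theorem 1 and (8), we estimate $\theta_j(\operatorname{im}F_0,\operatorname{im}F_1)$ to within $\epsilon/2$ with probability at least $1-\delta/2$.

*Step 3: comparison with the shaping space.* Let $F^\star=\sqrt{\pi_{\max}}(E-\mathrm{Adv}\,E)$. By (4), $\operatorname{im}F^\star=\mathcal U_P$ and $\Pi F^\star=\sqrt{\pi_{\max}}I$. Suppose $\|F^\star w\|=1$. Then $\|w\|\le1$, and
$$\sqrt{\pi_{\max}}\,\|\mathrm{Adv}\,Ew\|\le1+\sqrt{A\pi_{\max}}\le2\sqrt{A\pi_{\max}}.$$
By (5) and $\|\phi\|\le L$,
$$\|(\Omega^{-1}\Gamma-\mathrm{Adv})Ew\|\le2\sqrt A\,L^2\gamma^H/\nu.$$
Now
$$F^\star-F=\sqrt{\pi_{\max}}\,\big[(\Lambda-I)\,\mathrm{Adv}+\Lambda(\Omega^{-1}\Gamma-\mathrm{Adv})\big]E.$$
Since $A\pi_{\max}\le\beta$, we conclude that
$$\|(F^\star-F)w\|\le4\eta\sqrt{A\pi_{\max}}+4\sqrt\beta L^2\gamma^H/\nu=\epsilon/8+b_H/4.$$
This bounds $\sin\theta_{\max}(\mathcal U_P,\operatorname{im}F)$ in each environment. By (11), the angle estimated in Step 2 is within $\epsilon/2+b_H$ of $\theta_j$. The simultaneous statement follows by reusing the data for each $j$ and taking a union bound. ∎

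## E Proof of Theorem 3

### E.1 Construction

The states are $x$, $y$, $o$ and a set $\mathcal S'$ of size $S-3$. Give initial probability $\nu$ to each state other than $o$, and give the remainder, which is at least $\nu$, to $o$.

Let $h=\lfloor A/3\rfloor\ge A/5$. Call the first $2h$ actions *rare* and the others *frequent*. In every state, $\pi$ gives probability $p$ to each rare action and $\beta p$ to each frequent action. At least $A/3$ actions are frequent, so $p\le3/(\beta A)$.

Take $J=I$ and $r=\log\pi$. At unit temperature, the soft Bellman equation has value function zero under every transition law. Hence $\pi$ is always entropy-regularized optimal for $r$.

Put $N=(S-3)h$, so that $N\ge\max\{A/5,D/20\}$. For $\sigma\in\{\pm1\}^{\mathcal S'\times[h]}$, define $u_\sigma\in\mathbb R^D$ by
$$u_\sigma(s,i)=\sigma_{s,i},\qquad u_\sigma(s,h+i)=-\sigma_{s,i}\qquad(s\in\mathcal S',\ i\le h),$$
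with all other entries zero. Since $\gamma L\ge1$ and $\epsilon\le1/5$,
$$\kappa:=\frac{\tan\epsilon}{\gamma L}\sqrt{\frac AN}<\frac12.$$

The states $x$ and $y$ are absorbing under all our laws. From any other state:

- Under $P_\sigma$, the next state is $x$ with probability $(1+\kappa u_\sigma(s,a))/2$ and is $y$ otherwise.
- Under $P_\circ$, the next state is uniform on $\{x,y\}$.
- Under $P^1$, rare actions keep the state fixed and frequent actions move uniformly to $\{x,y\}$.

The unknown law $P^0$ is $P_\circ$ or one of the $P_\sigma$. Since $\Pi u_\sigma=0$, the mean $\mathbb EX$ is the same for all these choices. In each environment, take $\hat\mu^{\mathsf E}=(1-\gamma)\mathbb EX$.

### E.2 The Second Angle

Let $f=E(e_x-e_y)$. Applying $E-\gamma P$ to $e_x-e_y$, and to potentials with equal values at $x$ and $y$, gives
$$\mathcal U_{P_\circ}=\mathbb Rf\oplus\mathcal W,\qquad \mathcal U_{P_\sigma}=\mathbb R(f-\gamma L\kappa u_\sigma)\oplus\mathcal W,\qquad \mathcal U_{P^1}=\mathbb Rf\oplus\mathcal W'.$$
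Here $\mathcal W=\{Ew:w(x)=w(y)\}$, and $\mathcal W'$ is spanned by $\mathbf 1$ and the vectors
$$r_w(s,a)=w(s)\big(1-\gamma\,\mathbf 1\{a\text{ is rare}\}\big),\qquad w(x)=w(y)=0.$$
Both $\mathcal W$ and $\mathcal W'$ are orthogonal to $f$ and $u_\sigma$. The principal angles therefore consist of the angle between the two lines, together with the angles between $\mathcal W$ and $\mathcal W'$.

The angle between the lines is zero for $P_\circ$. For $P_\sigma$, its tangent is $\gamma L\kappa\sqrt{2N}/\sqrt{2A}=\tan\epsilon$.

The spaces $\mathcal W$ and $\mathcal W'$ share $\mathbf 1$. Any $r'\in\mathcal W'\cap\mathbf 1^\perp$ is the projection of some $r_w$ onto $\mathbf 1^\perp$. With $q=2h/A\in[2/5,2/3]$,
$$\|r'\|\le\sqrt A\,\|w\|,\qquad \operatorname{dist}(r',\mathcal W)\ge\operatorname{dist}(r_w,\operatorname{im}E)=\gamma\sqrt{Aq(1-q)}\,\|w\|.$$
Thus every other angle between $\mathcal W$ and $\mathcal W'$ has sine at least $\sqrt2/6>1/5$. It follows that $\theta_2(P_\circ,P^1)=0$ and $\theta_2(P_\sigma,P^1)=\epsilon$.

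### E.3 Information in One Batch

Gradients from $P^1$ have the same law in every instance, so consider a batch from $P^0$. Reveal the initial pairs of the rollouts that start in $\{x,y\}$. Their law does not depend on $P^0$.

Let $M'$ rollouts remain. Each has an initial pair $z_l$ and a label $\ell_l=\pm1$ recording absorption in $x$ or $y$. Reveal the multiset of the $z_l$ and, separately, the multiset of the $\ell_l$. The gradient can be simulated from this information without knowing $P^0$. Indeed, its terms at times $t\ge1$ depend only on the number of rollouts in each absorbing state and on fresh actions. It suffices to prove the lower bound for the revealed data.

Under $P_\circ$, the labels are independent uniform signs, independent of the $z_l$. Under $P_\sigma$, one pair has likelihood ratio $1+\kappa u_\sigma(z_l)\ell_l$. The likelihood ratio of the revealed data is the average of the product of these ratios over all pairings:
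$$\mathcal L_\sigma=\sum_{i=0}^{M'}\kappa^i\binom{M'}i^{-1}\mathsf e_i\big(u_\sigma(z_1),\dots,u_\sigma(z_{M'})\big)\,\mathsf e_i(\ell_1,\dots,\ell_{M'}),$$
where $\mathsf e_i$ is the $i$-th elementary symmetric polynomial.

Under $P_\circ$, the variables $\mathsf e_i(\ell)$ are orthogonal, with second moments $\binom{M'}i$. Since $u_\sigma(z_1)$ is centered,
$$\mathbb E\big[\mathsf e_i(u_\sigma(z))\,\mathsf e_i(u_{\sigma'}(z))\big]=\binom{M'}i\big(\mathbb E[u_\sigma(z_1)u_{\sigma'}(z_1)]\big)^i.$$
Define
$$\varrho=\kappa^2\,\mathbb E[u_\sigma(z_1)u_{\sigma'}(z_1)]=\frac{2\kappa^2\nu p}{1-2\nu}\langle\sigma,\sigma'\rangle,$$
so that $|\varrho|\le\kappa^2<1/4$. We obtain
$$\mathbb E_\circ[\mathcal L_\sigma\mathcal L_{\sigma'}\mid M']=\sum_{i=0}^{M'}\varrho^i\le\frac1{1-|\varrho|}\le e^{2|\varrho|}.\tag{16}$$
This bound does not depend on the batch size.

### E.4 The Mixture Bound

Let $\sigma,\sigma'$ be independent and uniform. By (16), the $\chi^2$-divergence between the mixture over $\sigma$ and the null, for $n$ batches, satisfies
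$$1+\chi^2\le\mathbb E\exp\big(t\,|\langle\sigma,\sigma'\rangle|/\sqrt N\big),\qquad t=\frac{4n\kappa^2\nu p\sqrt N}{1-2\nu}.$$
Use $\nu\le1/4$, $p\le3/(\beta A)$, $\gamma\ge1/2$, $\tan^2\epsilon\le1.03\epsilon^2$ and $N\ge D/20$. The assumed bound on $n$ then gives
$$t\le\frac{100\,n\nu\epsilon^2}{\beta L^2\sqrt N}\le\frac{\sqrt{20}}{20}<\frac14.$$

For real $w$, we have $e^{|w|}\le2\cosh w-1+|w|$. The variable $W=\langle\sigma,\sigma'\rangle/\sqrt N$ satisfies $\mathbb E|W|\le1$ and $\mathbb E\cosh(tW)\le e^{t^2/2}$. Hence
$$\chi^2\le t+2(e^{t^2/2}-1)<4/9.$$
The total variation distance is at most $\sqrt{\chi^2}/2<1/3$. The null error and the average alternative error of any test therefore sum to more than $2/3$. Thresholding an estimator at $\epsilon/2$ gives the estimation claim. ∎

## F Proof of Theorem 4

Fix an environment and omit its index. Let $\Gamma_i,\Omega_i,\mathrm{Adv}_i$ be the matrices of Section 3 for $\pi_i$, and put $\Gamma_i^\star=\Omega_i\mathrm{Adv}_i$. Define
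$$T=\frac1{nL^3}\sum_i\Gamma_i^{\star\top}\Gamma_i^\star+\sqrt M\;\widehat{\operatorname{cov}}(\mu,\mu).$$

*Step 1: kernel and gap.* The flow equation $B^\top\mu_i=(1-\gamma)\nu_0$ and (4) show that both positive semidefinite terms annihilate $\mathcal U_P$. By (4) again,
$$\|\Gamma_i^\star r\|\ge\alpha\|\mathrm{Adv}_i\,r\|\ge\alpha\operatorname{dist}(r,\mathcal U_P).$$
Thus the smallest eigenvalue of $T$ on $\mathcal U_P^\perp$ is at least $\mathrm{gap}:=\alpha^2L^{-3}+\sqrt M\lambda$.

*Step 2: the first term of (9).* Given the past, $\langle Z_i,Z_i'\rangle\Delta_i\Delta_i'^\top$ has mean $\Gamma_i^\top\Gamma_i$. Its conditional mean squared Frobenius norm is
$$\big\|\mathbb E\big[\|\Delta_i\|^2Z_iZ_i^\top\mid\text{past}\big]\big\|_F^2\le(3L^2\operatorname{tr}\Omega_i)^2\le9L^6,$$
by Lemma 1. Martingale differences are orthogonal. Hence the first term of (9) differs from $(nL^3)^{-1}\sum_i\Gamma_i^\top\Gamma_i$ by at most $3/\sqrt n$ in root mean square Frobenius norm.

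Cauchy–Schwarz gives $\|\Gamma_i\|\le L^2$, and (5) gives $\|\Gamma_i-\Gamma_i^\star\|\le2L^2\gamma^H$. Replacing each $\Gamma_i$ by $\Gamma_i^\star$ therefore changes this average by at most $8L\gamma^H$.

*Step 3: the second term of (9).* Write $x_{i,l}=y_{i,l}+\hat\mu^{\mathsf E}=\mu_i^H+w_{i,l}$, where $\mu_i^H$ is the conditional mean given the past. Then
$$\|x_{i,l}\|\le1,\qquad\|\mu_i^H\|\le1,\qquad\mathbb E\|w_{i,l}\|^2\le1/M.$$
Centering removes $\hat\mu^{\mathsf E}$, so
$$\widehat{\operatorname{cov}}(y_{\cdot,1},y_{\cdot,3})-\widehat{\operatorname{cov}}(\mu^H,\mu^H)=\frac1n\sum_ix_{i,1}w_{i,3}^\top-\bar x_1\bar w_3^\top+\frac1n\sum_iw_{i,1}\mu_i^{H\top}-\bar w_1\bar\mu^{H\top}.$$
The two sums, and the averages $\bar w_1$ and $\bar w_3$, are averages of martingale differences. Each of the four terms thus has root mean square Frobenius norm at most $(nM)^{-1/2}$.

Also, $\|\mu_i-\mu_i^H\|\le\gamma^H$ and $\|\widehat{\operatorname{cov}}(a,b)\|\le\max_i\|a_i\|\max_i\|b_i\|$. Replacing $\mu^H$ by $\mu$ changes the covariance by at most $2\gamma^H$.

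*Step 4: conclusion.* By Steps 2 and 3 and Markov's inequality, with probability at least $1-\delta/2$,
$$\|\hat T-T\|\le e:=10(n\delta)^{-1/2}+(8L+2\sqrt M)\gamma^H,$$
where we used $7\sqrt2\le10$. Since $\operatorname{rank}T\le m$, the $S$ smallest singular values of $\hat T$ are at most $e$. Every unit vector $u$ in the estimated space then satisfies $\|Tu\|\le2e$. By Step 1, $\operatorname{dist}(u,\mathcal U_P)\le2e/\mathrm{gap}$. A union bound over the two environments and (11) finish the proof. ∎

## G Limitations and Future Work

Our results use the Monte Carlo structure (1) and the learner's own Jacobian and policy. Bound (2) allows arbitrary small perturbations, and DC-TSVD does not use these inputs. Additional numerical error in the gradients would be amplified by an ill-conditioned Jacobian. As in the earlier work, the reward model must have dimension close to $SA$.

The horizon must exceed $(1-\gamma)^{-1}$ by a logarithmic factor for the truncation error to be small. This excludes the setting $H=100$, $\gamma=0.99$ in the experiments of Anonymous (2027). We have not optimized the constants and report no experiments.

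The optimality claim concerns gradients at a fixed reward parameter, constant confidence, and the range $S\ge4$, $A\ge3$, $\gamma\ge1/2$. We do not claim that Theorem 4 has optimal dependence on the dimensions. The minimax rate when the reward parameters can be chosen remains open.
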